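\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\begin{document}
\title{A Direct Proof of the Semi-Algebraic Criterion for Verification of Viability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control system can be kept in a safe set only if the set is viable, meaning that some admissible velocity lies in the tangent cone at each boundary point. Clark characterized viability by a finite family of sum-of-squares identities. His theorem covers polynomial control-affine systems with a nonempty polyhedral input set, and safe sets that are finite unions of pieces, each defined by non-strict polynomial inequalities satisfying a constraint qualification. This paper gives a short proof of that theorem. In one direction, we substitute least-squares residuals into the identity and read off a safe input. In the other, which does not need the constraint qualification, we replace each piece by a single inequality and show that every admissible velocity violates all of them. The proof uses one elementary lemma and, like the original, the Positivstellensatz. It needs no description of the boundary and no formula for the tangent cone.
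\end{abstract}

\section{Introduction}
\label{sec:intro}
Safety requirements for vehicles, robots, and power systems usually ask that the state stay in a prescribed region. Whether a controller can achieve this depends on the velocities available at the boundary of the region. Since there are typically infinitely many boundary points, it is useful to have a finite certificate that covers all of them.

The main theorem of Clark \cite[Sec.~IV-A]{clark} provides such certificates for polynomial control-affine systems with a nonempty polyhedral input set. It applies to \emph{practical} semi-algebraic sets, which are unions of intersections of polynomial super-level sets subject to a constraint qualification. Such a set is viable exactly when a certain sum-of-squares (SOS) identity is solvable for each sign pattern of the defining polynomials that places the state in the set.

The proof in \cite{clark} passes through three auxiliary statements: a description of the boundary, a formula for the tangent cone of a union, and an alternative for families of linear systems that depend on the state. These rest in turn on three imported results: the tangent cone formula for an intersection \cite[Eq.~(4.6)]{blanchini}, Farkas's lemma, and the Positivstellensatz.

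In this paper, we prove the same theorem, with the same certificates, from one elementary lemma and the Positivstellensatz. The idea is to give the auxiliary variables $y$ of the certificate a concrete meaning in each direction. When the certificate exists, we take $y$ to be the least-squares \emph{residuals} of the constraints on the input. The identity then forces one residual to vanish. When the certificate does not exist, we use the $y$ supplied by the Positivstellensatz as \emph{weights}, which merge the inequalities of each piece into one. Each direction then ends with a first-order Taylor expansion.

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} gives the model and background. Section \ref{sec:verification} contains the theorem and its proof, and Section \ref{sec:conclusion} concludes. The Appendix recalls a classical proof of the Positivstellensatz. A reader who accepts that theorem, as \cite{clark} does, can skip it.

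\section{Related Work}
\label{sec:related}
Tangential conditions for invariance originate with Nagumo and are treated at length in \cite{blanchini}. They underlie barrier certificates \cite{prajna} and Control Barrier Functions (CBFs) \cite{ames}. Positivstellensatz conditions for CBFs with unconstrained inputs appeared in \cite{clark21}. Unions and input constraints were added in \cite{clark}, which is the closest work to ours and contains the only earlier proof of the full theorem that we know. Farkas's lemma has since been used in a similar way for ReLU neural CBFs \cite{zhang}, for compatibility with control Lyapunov functions \cite{dai}, and for sufficient conditions for switching among CBFs \cite{jiang}.

Our tools are classical. Least-squares solutions of linear inequalities were studied by Han \cite{han}. Several existence proofs, with applications to theorems of the alternative, are given in \cite{contesse}; see also \cite{dax}. Lemma \ref{lemma:residual} belongs to this theory. It is the least-squares form of Farkas's lemma, and we prove it in full. Tilting a direction toward a strictly feasible one is the standard use of the Mangasarian--Fromovitz condition \cite{mf}. Nonnegative combinations of constraints are Glover's surrogate constraints \cite{glover}, and forming one for each piece of a union is familiar from disjunctive programming \cite{balas}. The theorem and the form of its certificates are due to Clark. Our contribution is the shorter route to them.

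\section{Model and Preliminaries}
\label{sec:model}
This section fixes the model and states the one result that the proof imports.

\subsection{System Model and Safety Definitions}
The state $x\in\mathbb{R}^n$ evolves according to
\begin{equation}
\label{eq:dynamics}
\dot x=f(x)+g(x)u,\qquad u\in\mathcal{U}=\{u\in\mathbb{R}^m: Au\le c\},
\end{equation}
where $f$ and $g$ have polynomial entries and $\mathcal{U}\neq\emptyset$. The set $\mathcal{U}$ may be unbounded, and $A$ may have no rows. Gradients are row vectors, $\|\cdot\|$ is the Euclidean norm, and $v_+$ is the entrywise positive part of $v$.

\begin{definition}
\label{def:viable}
Let $\mathcal{C}\subseteq\mathbb{R}^n$ be closed. Its tangent cone at $x\in\mathcal{C}$ is
$$\mathcal{T}_{\mathcal{C}}(x)=\Big\{z:\liminf_{\tau\downarrow0}\frac{\operatorname{dist}(x+\tau z,\mathcal{C})}{\tau}=0\Big\}.$$
We call $\mathcal{C}$ \emph{viable} if each $x\in\partial\mathcal{C}$ admits $u\in\mathcal{U}$ with $f(x)+g(x)u\in\mathcal{T}_{\mathcal{C}}(x)$.
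\end{definition}

At an interior point every $u\in\mathcal{U}$ has this property, so we may replace $\partial\mathcal{C}$ by $\mathcal{C}$ in the definition.

\subsection{Preliminary Results}
For a finite set $\mathcal{F}=\{q_1,\ldots,q_r\}$ of real polynomials, the cone $\Gamma[\mathcal{F}]$ consists of the sums $\sum_{e\in\{0,1\}^r}\sigma_eq^e$, where $q^e=\prod_jq_j^{e_j}$ and each $\sigma_e$ is SOS. We write $\mathcal{I}[\mathcal{G}]$ for the ideal generated by $\mathcal{G}$, and $\mathcal{M}[\mathcal{H}]$ for the set of products of powers of members of $\mathcal{H}$, including $1$.

\begin{theorem}[Positivstellensatz {\cite{krivine,stengle}, \cite[Sec.~4.4]{bcr}}]
\label{theorem:psatz}
Let $\mathcal{F},\mathcal{G},\mathcal{H}$ be finite sets of real polynomials. Suppose there is no real point at which all members of $\mathcal{F}$ are nonnegative, all members of $\mathcal{G}$ are zero, and all members of $\mathcal{H}$ are nonzero. Then there are $\lambda,\phi,\sigma$ with
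\begin{equation}
\label{eq:certificate}
\begin{gathered}
\lambda+\phi^2+\sigma=0,\\
\lambda\in\mathcal{I}[\mathcal{G}],\quad\phi\in\mathcal{M}[\mathcal{H}],\quad\sigma\in\Gamma[\mathcal{F}].
\end{gathered}
\end{equation}
\end{theorem}

\section{Problem Formulation: Safety Verification}
\label{sec:verification}
This section states and proves the criterion, and then examines its hypotheses. The safe set is given by polynomials $b_{ij}$ as
\begin{equation}
\label{eq:set}
\mathcal{C}=\bigcup_{i=1}^s\mathcal{C}_i,\qquad\mathcal{C}_i=\bigcap_{j=1}^{r_i}\{x:b_{ij}(x)\ge0\}.
\end{equation}

\begin{definition}[\cite{clark}]
\label{def:practical}
The set (\ref{eq:set}) is \emph{practical} if for each $i$ and each $x\in\mathcal{C}_i$ there is $w\in\mathbb{R}^n$ with $b_{ij}(x)+\nabla b_{ij}(x)w>0$ for $j=1,\ldots,r_i$.
\end{definition}

\subsection{Viability Verification}
\label{subsec:viability}

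\begin{problem}
Characterize by polynomial identities the practical sets that are viable under (\ref{eq:dynamics}).
\end{problem}

We begin with the lemma that provides the values to be substituted into a certificate.

\begin{lemma}
\label{lemma:residual}
For any $\Theta\in\mathbb{R}^{N\times m}$ and $\psi\in\mathbb{R}^N$, there is $u\in\mathbb{R}^m$ whose residual $y=(\Theta u-\psi)_+$ satisfies
$$\Theta^Ty=0,\qquad\psi^Ty=-\|y\|^2.$$
\end{lemma}

\begin{proof}
Let $u$ minimize $E(u)=\|(\Theta u-\psi)_+\|^2$. The gradient $2y^T\Theta$ vanishes, and so $\psi^Ty=(\psi-\Theta u)^Ty=-\|y\|^2$.

A minimizer exists by induction on $N$. Suppose first that every nonzero vector in the range of $\Theta$ has a positive entry, as is the case when $N=0$. Then $\|v_+\|$ is bounded away from zero on the unit sphere of the range. Hence $E(u)\to\infty$ as $\|\Theta u\|\to\infty$, and the minimum is attained. Otherwise, pick $d$ with $\Theta d\le0$ and $\Theta d\ne0$. Delete the terms of $E$ for which $[\Theta d]_j<0$, and let $u'$ minimize the sum of the others. Passing from $u'$ to $u'+td$ with $t$ large leaves that sum unchanged and makes the deleted terms zero. Thus $u'+td$ minimizes $E$.
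\end{proof}

We next recall the certificates of \cite{clark}. A \emph{pattern} $(S,T,\pi)$ consists of a nonempty set $S\subseteq\{1,\ldots,s\}$, a possibly empty set $T_i\subseteq\{1,\ldots,r_i\}$ for each $i\in S$, and an index $\pi(i)\in\{1,\ldots,r_i\}$ for each $i\notin S$. Given a pattern, put
\begin{align*}
\mathcal{P}&=\{-b_{i\pi(i)}:i\notin S\}\cup\{b_{ij}:i\in S,\ j\notin T_i\},\\
\mathcal{Q}&=\{b_{ij}:i\in S,\ j\in T_i\},
\end{align*}
and, for $l\in S$,
$$\Theta_l=\begin{pmatrix}(-\nabla b_{lj}\,g)_{j\in T_l}\\A\end{pmatrix},\qquad
\psi_l=\begin{pmatrix}(\nabla b_{lj}\,f)_{j\in T_l}\\c\end{pmatrix}.$$
With $z=f(x)+g(x)u$, these definitions say that
\begin{equation}
\label{eq:slack}
\psi_l(x)-\Theta_l(x)u=\begin{pmatrix}(\nabla b_{lj}(x)z)_{j\in T_l}\\c-Au\end{pmatrix}.
\end{equation}
For each $l\in S$, let $y_l$ be a vector of new variables, one for each row of $\Theta_l$. Define the following sets of polynomials in $(x,y)$:
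\begin{align*}
\mathcal{F}&=\mathcal{P}\cup\{-\psi_l^Ty_l:l\in S\}\cup\{\text{entries of }y_l:l\in S\},\\
\mathcal{G}&=\mathcal{Q}\cup\{\text{entries of }\Theta_l^Ty_l:l\in S\},\\
\mathcal{H}&=\mathcal{P}\cup\{\psi_l^Ty_l:l\in S\}.
\end{align*}
Let $\mathcal{B}_{S,T,\pi}$ be the set of triples $(\lambda,\phi,\sigma)$ satisfying (\ref{eq:certificate}). In \cite{clark} this set is written $\mathcal{B}(\{\Theta_{S,T,l}\},\{\psi_{S,T,l}\},\mathcal{P}_{S,T,\pi},\mathcal{Q}_{S,T,\pi})$.

\begin{theorem}[Clark \cite{clark}]
\label{theorem:main}
Let $f,g$ be polynomial, let $\mathcal{U}=\{u:Au\le c\}$ be nonempty, and let the set $\mathcal{C}$ in (\ref{eq:set}) be practical. Then $\mathcal{C}$ is viable if and only if $\mathcal{B}_{S,T,\pi}\neq\emptyset$ for every pattern $(S,T,\pi)$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Fix $x\in\mathcal{C}$. Take $S=\{i:x\in\mathcal{C}_i\}$ and $T_i=\{j:b_{ij}(x)=0\}$, and for $i\notin S$ choose $\pi(i)$ with $b_{i\pi(i)}(x)<0$. Let $(\lambda,\phi,\sigma)\in\mathcal{B}_{S,T,\pi}$. For each $l\in S$, Lemma \ref{lemma:residual} applied to $\Theta_l(x)$ and $\psi_l(x)$ gives a vector $u_l$ and its residual $y_l$.

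Evaluate (\ref{eq:certificate}) at this $(x,y)$. The members of $\mathcal{G}$ vanish and those of $\mathcal{F}$ are nonnegative, so $\lambda=0$ and $\sigma\ge0$, which forces $\phi=0$. Each factor of $\phi$ is either a member of $\mathcal{P}$, which is positive at $x$, or one of the numbers $-\|y_l\|^2$. Hence $y_l=0$ for some $l\in S$. By (\ref{eq:slack}), $u_l\in\mathcal{U}$, and $z=f(x)+g(x)u_l$ satisfies $\nabla b_{lj}(x)z\ge0$ for $j\in T_l$.

Let $w$ be given by Definition \ref{def:practical} for $x\in\mathcal{C}_l$. For $j\in T_l$ we have $\nabla b_{lj}(x)w>0$, so
$$b_{lj}(x+t^2z+t^3w)=t^2\nabla b_{lj}(x)z+t^3\nabla b_{lj}(x)w+O(t^4)$$
is positive for small $t>0$. For $j\notin T_l$ the left side is positive by continuity. Thus $\operatorname{dist}(x+t^2z,\mathcal{C})\le t^3\|w\|$ for small $t>0$, and $z\in\mathcal{T}_{\mathcal{C}}(x)$.

\emph{Necessity.} Suppose that $\mathcal{C}$ is viable and some $\mathcal{B}_{S,T,\pi}$ is empty. Theorem \ref{theorem:psatz} gives a real point $(x,y)$ at which the members of $\mathcal{P}$ are positive, those of $\mathcal{Q}$ vanish, and
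$$y_i\ge0,\quad\Theta_i(x)^Ty_i=0,\quad\psi_i(x)^Ty_i<0\qquad(i\in S).$$
Since $S\ne\emptyset$, we have $x\in\mathcal{C}$. Viability gives $u\in\mathcal{U}$ and points $x_k=x+\tau_kz+o(\tau_k)$ of $\mathcal{C}$, where $z=f(x)+g(x)u$ and $\tau_k\downarrow0$.

Let $y_{ij}$ be the entry of $y_i$ in the row of $b_{ij}$, and define
$$h_i=\sum_{j\in T_i}y_{ij}b_{ij}\quad(i\in S),\qquad h_i=b_{i\pi(i)}\quad(i\notin S).$$
Each polynomial $h_i$ is nonnegative on $\mathcal{C}_i$. If $i\notin S$, then $h_i(x)<0$. If $i\in S$, then $h_i(x)=0$, and (\ref{eq:slack}) together with $c-Au\ge0$ gives
$$\nabla h_i(x)z\le y_i^T\big(\psi_i(x)-\Theta_i(x)u\big)=\psi_i(x)^Ty_i<0.$$
In both cases $h_i(x_k)<0$ for all large $k$. Such an $x_k$ lies in none of $\mathcal{C}_1,\ldots,\mathcal{C}_s$, a contradiction.
\end{proof}

The two halves use separate tools. Sufficiency does not use Theorem \ref{theorem:psatz}, and it exhibits a safe input as one of the least-squares solutions $u_l$. Necessity uses neither Lemma \ref{lemma:residual} nor practicality, so it holds for every set of the form (\ref{eq:set}).

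\subsection{Special Cases and Role of the Hypotheses}
The conditions $S\ne\emptyset$ and $\mathcal{U}\ne\emptyset$ are not written in the statement in \cite{clark}. That paper adopts both when it applies the theorem, in its Section IV-B. The first two examples show that nothing is lost by making them explicit.

\textbf{Example 1:} Let $\mathcal{C}=\{x\in\mathbb{R}:x\ge0\}$ and $f=g=0$, so that $\mathcal{C}$ is viable. A certificate for $S=\emptyset$ would read $x^{2k}+\sigma=0$ with $\sigma\in\Gamma[\{-x\}]$, which fails at $x=-1$. Hence $S=\emptyset$ must be excluded.

\textbf{Example 2:} Let $\mathcal{U}=\emptyset$. Then $\mathcal{C}$ is viable exactly when $\partial\mathcal{C}=\emptyset$, that is, when $\mathcal{C}$ is $\emptyset$ or $\mathbb{R}^n$. All certificates exist exactly when $\mathcal{C}=\emptyset$. Indeed, in the proof above, a missing certificate yields a point of $\mathcal{C}$, while a point of $\mathcal{C}$ and its certificate yield an element of $\mathcal{U}$. The equivalence therefore remains true unless $\mathcal{C}=\mathbb{R}^n$, where it is false.

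The last example explains why a result from real algebra remains in the proof.

\textbf{Example 3:} Let $q(\xi)$ be a nonzero polynomial that is nonnegative everywhere. Take the state $(\xi,\eta)$ with $\dot\xi=0$, $\dot\eta=q(\xi)$, and no input constraints. The set $\{\eta\ge0\}$ is practical and viable. Setting $\eta=0$ and $y=1$ in its certificate for $S=T_1=\{1\}$ gives $\sigma_1q=q^{2k}+\sigma_0$, with $\sigma_0$ and $\sigma_1$ SOS. Thus any proof of Theorem \ref{theorem:main} also yields Artin's solution of Hilbert's seventeenth problem \cite{artin}.

\section{Conclusions}
\label{sec:conclusion}
We gave a direct proof of Clark's criterion for viability of practical semi-algebraic sets under polynomial control-affine dynamics with a nonempty polyhedral input set. Evaluating a certificate at least-squares residuals produces a safe input. A missing certificate produces one inequality for each piece of the set, and these inequalities rule out every input at some state. Like the original, the proof gives no bound on the degrees of the certificates.

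\begin{thebibliography}{99}
\bibitem{clark} A. Clark, ``A semi-algebraic framework for verification and synthesis of control barrier functions,'' arXiv:2209.00081, 2022, revised version.
\bibitem{blanchini} F. Blanchini and S. Miani, \emph{Set-Theoretic Methods in Control}. Birkh\"auser, 2008.
\bibitem{prajna} S. Prajna, A. Jadbabaie, and G. J. Pappas, ``A framework for worst-case and stochastic safety verification using barrier certificates,'' \emph{IEEE Trans. Autom. Control}, vol.~52, pp.~1415--1428, 2007.
\bibitem{ames} A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, ``Control barrier functions: Theory and applications,'' in \emph{European Control Conf.}, 2019, pp.~3420--3431.
\bibitem{clark21} A. Clark, ``Verification and synthesis of control barrier functions,'' in \emph{IEEE Conf. Decision and Control}, 2021, arXiv:2104.14001.
\bibitem{zhang} H. Zhang, J. Wu, Y. Vorobeychik, and A. Clark, ``Exact verification of ReLU neural control barrier functions,'' in \emph{NeurIPS}, 2023, arXiv:2310.09360.
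\bibitem{dai} H. Dai, C. Jiang, H. Zhang, and A. Clark, ``Verification and synthesis of compatible control Lyapunov and control barrier functions,'' in \emph{IEEE Conf. Decision and Control}, 2024, arXiv:2406.18914.
\bibitem{jiang} C. Jiang and A. Clark, ``Verification framework for the union of control barrier functions,'' arXiv:2606.07892, 2026.
\bibitem{han} S.-P. Han, ``Least-squares solution of linear inequalities,'' Tech. Rep. 2141, Mathematics Research Center, Univ. of Wisconsin--Madison, 1980.
\bibitem{contesse} L. Contesse, J.-B. Hiriart-Urruty, and J.-P. Penot, ``Least squares solutions of linear inequality systems: A pedestrian approach,'' \emph{RAIRO Oper. Res.}, vol.~51, pp.~567--575, 2017.
\bibitem{dax} A. Dax, ``An elementary proof of Farkas' lemma,'' \emph{SIAM Rev.}, vol.~39, pp.~503--507, 1997.
\bibitem{mf} O. L. Mangasarian and S. Fromovitz, ``The Fritz John necessary optimality conditions in the presence of equality and inequality constraints,'' \emph{J. Math. Anal. Appl.}, vol.~17, pp.~37--47, 1967.
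\bibitem{glover} F. Glover, ``Surrogate constraints,'' \emph{Oper. Res.}, vol.~16, pp.~741--749, 1968.
\bibitem{balas} E. Balas, ``Disjunctive programming,'' \emph{Ann. Discrete Math.}, vol.~5, pp.~3--51, 1979.
\bibitem{krivine} J.-L. Krivine, ``Anneaux pr\'eordonn\'es,'' \emph{J. Analyse Math.}, vol.~12, pp.~307--326, 1964.
\bibitem{stengle} G. Stengle, ``A Nullstellensatz and a Positivstellensatz in semialgebraic geometry,'' \emph{Math. Ann.}, vol.~207, pp.~87--97, 1974.
\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{artin} E. Artin, ``\"Uber die Zerlegung definiter Funktionen in Quadrate,'' \emph{Abh. Math. Sem. Univ. Hamburg}, vol.~5, pp.~100--115, 1927.
\bibitem{lang} S. Lang, \emph{Algebra}, revised 3rd ed. Springer, 2002.
\end{thebibliography}

\appendices
\section{Proof of Theorem \ref{theorem:psatz}}
For completeness, we derive the Positivstellensatz from basic field theory. The argument is not new; it follows Artin, Lang, Krivine, and Stengle \cite{artin,lang,krivine,stengle}.

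A field is \emph{real} if $-1$ is not a sum of squares in it. It is \emph{real closed} if, in addition, it has no proper real algebraic extension. We use the following facts \cite[Ch.~XI]{lang}, \cite[Ch.~1]{bcr}.
\begin{itemize}
\item Every real field lies in a real closed field. The elements of a real closed field that are algebraic over a given subfield form a real closed field.
\item A real closed field has a unique ordering. Its monic irreducible polynomials are $X-a$ and $(X-a)^2+b^2$ with $b\ne0$.
\item (Sturm) Let $M$ be a nonconstant polynomial over a real closed field. Its number of distinct roots in that field depends only on the degrees and the signs of the leading coefficients in its Sturm sequence $M_0=M$, $M_1=M'$, $M_{k+1}=-\operatorname{rem}(M_{k-1},M_k)$.
\end{itemize}

\begin{lemma}[Artin--Lang]
\label{lemma:AL}
Every finitely generated $\mathbb{R}$-subalgebra $D$ of a real closed field $K\supseteq\mathbb{R}$ admits an $\mathbb{R}$-algebra homomorphism to $\mathbb{R}$.
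\end{lemma}

\begin{proof}
Let $t_1,\ldots,t_d$ be a transcendence basis of $D$, and induct on $d$. If $d=0$, then $D=\mathbb{R}$. Otherwise, put $t=t_d$ and let $L$ be the real closed field of elements of $K$ algebraic over $\mathbb{R}(t_1,\ldots,t_{d-1})$. It suffices to find an $\mathbb{R}$-algebra homomorphism $D\to L$, since its image has transcendence degree less than $d$.

By the primitive element theorem, $D\subseteq L(t)[\alpha]$ for some $\alpha\in K$ with monic minimal polynomial $M\in L(t)[X]$. Write the generators of $D$ as polynomials in $\alpha$. List the numerators and denominators of all nonzero coefficients of these polynomials and of the Sturm sequence of $M$. Choose $t_0\in L$ strictly on the same side as $t$ of every root in $L$ of a listed polynomial. By factorization, each listed polynomial has the same nonzero sign at $t_0$ as at $t$.

Let $\mathcal{O}\subseteq L(t)$ be the ring of rational functions with no pole at $t_0$. The Sturm sequence of $M$ lies in $\mathcal{O}[X]$ and its leading coefficients are units, so it specializes to the Sturm sequence of $M|_{t=t_0}$ with the same degrees and signs. As $M$ has a root in $K$, the polynomial $M|_{t=t_0}$ has a root $\alpha_0\in L$. Now $t\mapsto t_0$, $\alpha\mapsto\alpha_0$ defines a homomorphism from $\mathcal{O}[\alpha]\cong\mathcal{O}[X]/(M)$ to $L$, and $D\subseteq\mathcal{O}[\alpha]$.
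\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:psatz}]
Assume that (\ref{eq:certificate}) has no solution. Write $\mathcal{F}=\{q_1,\ldots,q_r\}$, let $h$ be the product of the members of $\mathcal{H}$, and put
\begin{align*}
D_0&=(\mathbb{R}[x]/\mathcal{I}[\mathcal{G}])[1/h],\\
D&=D_0[v_1,\ldots,v_r]/(v_1^2-q_1,\ldots,v_r^2-q_r).
\end{align*}
The monomials $v^e$, $e\in\{0,1\}^r$, form a basis of $D$ over $D_0$. Let $W$ be the multiplicatively closed set of elements $1+\sum_ka_k^2$ with $a_k\in D$.

Suppose that one such element is zero, and write $a_k=\sum_ea_{ke}v^e$. The coefficient of the basis element $1$ gives $1+\sum_{k,e}a_{ke}^2q^e=0$ in $D_0$. Multiplying by a large even power of $h$ then solves (\ref{eq:certificate}), contrary to assumption. Hence $0\notin W$.

Choose an ideal $\mathfrak{p}$ of $D$ that is maximal among those disjoint from $W$. Such an ideal is prime. We claim that the fraction field of $D/\mathfrak{p}$ is real. If not, then $a^2+\sum_ka_k^2\in\mathfrak{p}$ for some $a\notin\mathfrak{p}$ and $a_k\in D$. Maximality gives $a'\in D$ and $\omega\in W$ with $aa'\equiv\omega$ modulo $\mathfrak{p}$. Then $\omega^2+\sum_k(a'a_k)^2$ lies in $W\cap\mathfrak{p}$, which is impossible.

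Thus $D/\mathfrak{p}$ lies in a real closed field, and Lemma \ref{lemma:AL} gives an $\mathbb{R}$-algebra homomorphism $D\to\mathbb{R}$. At the image of $x$, each $q_j$ is a square, each member of $\mathcal{G}$ vanishes, and $h\ne0$. This contradicts the hypothesis of the theorem.
\end{proof}

\end{document}
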